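# A Nearly Sharp Limit on ℓ₁ Recovery with Random Signs on Every Support

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that ℓ₁ minimization, run with a fixed dictionary of N real or complex vectors in dimension d, recovers more than half of the sign patterns on every set of m ≥ 2 atoms. This note proves that d ≥ c m log(N/m)/(log log(N/m))³ once N/m exceeds an absolute constant. Nothing else is assumed about the dictionary. Dimension O(m log(N/m)) suffices for all sign patterns, so the bound is sharp apart from the iterated logarithm. In contrast, complex dimension m + 1 suffices for any N if only a small open set of sign patterns must be recovered.**

***Index Terms*— Basis Pursuit, lower bounds, neighborly polytopes, random signs, redundant dictionaries, sparse representations.**

## I. Introduction

Let $\mathbb F$ denote $\mathbb R$ or $\mathbb C$. A *dictionary* is a family of $N$ unit vectors $\varphi_\omega$, $\omega\in\Omega$, that spans $\mathbb F^d$. These vectors, the *atoms*, form the columns of a matrix $\Phi$. To find a short representation of a signal $s$, Basis Pursuit [2] solves

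$$\min_{b\in\mathbb F^\Omega}\|b\|_1\qquad\text{subject to}\qquad \Phi b=s. \tag{P$_1$}$$

Fuchs [3] gave a recovery condition for real coefficients, and Tropp [1] extended it to complex ones. The condition involves both the support and the signs of the coefficients, and [1] draws attention to the influence of the signs. Later work exploited this influence. For incoherent tight frames, random signs on a random support raise the guaranteed number of atoms from order $\sqrt d$ to order $d/\log N$ [4], [5].

How much can random signs achieve by themselves, if the dictionary is designed to take advantage of them? Recovering all signs on every set of $m$ atoms requires dimension of order $m\log(N/m)$ [7], [8]. For positive coefficients, about $2m$ dimensions are enough [19]. The case of typical signs lies between these two.

The lower bounds that I know do not locate it. They concern all signs [7], [8], or special matrices such as Gaussian ones [9] and certain deterministic frames [10], or decoders that must be stable [11]. The packing argument behind [7], [8] does adapt to random signs, but it gives only order $m$ when $N$ is polynomial in $m$.

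This note shows that typical signs are almost as expensive as the worst signs, for every dictionary over either field. A factor $(\log\log(N/m))^3$ remains between the upper and lower bounds, and I do not know whether it can be removed.

## II. The Role of the Signs

A *sign* is an element of $\mathbb F$ with modulus one. Random signs are independent and uniform on $\{\pm1\}$ or on the unit circle. Logarithms are natural, and $c$ and $C$ denote positive absolute constants.

Write $\|s\|_\Phi$ for the optimal value of (P₁). This is a norm, each atom has norm at most one, and the dual unit ball is

$$\mathcal B=\{h:\ |\langle h,\varphi_\omega\rangle|\le1\ \text{ for all }\omega\}.$$

Let $b$ have support $\Lambda$ of size $m$ and signs $\sigma=(\sigma_\lambda)_{\lambda\in\Lambda}$. By duality, $b$ solves (P₁) for $s=\Phi b$ if and only if some $h\in\mathcal B$ satisfies $\Phi_\Lambda^*h=\sigma$. Equivalently,

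$$\Big\|\sum\nolimits_{\lambda\in\Lambda}\sigma_\lambda\varphi_\lambda\Big\|_\Phi=m. \tag{1}$$

*Definition 1 (Recovery Probability):* The number $p(\Lambda)$ is the probability that (1) holds for random signs.

The definition does not ask for uniqueness, which makes upper bounds on $p(\Lambda)$ stronger. Uniqueness follows from a strict certificate.

*Theorem 2 (Fuchs [3], Tropp [1]):* Suppose that the atoms listed in $\Lambda$ are linearly independent and that some vector $h$ satisfies

1. $\Phi_\Lambda^*h=\sigma$, and
2. $|\langle h,\varphi_\omega\rangle|<1$ for all $\omega\notin\Lambda$.

Then $b$ is the only solution of (P₁).

For the worst signs, the order of the necessary dimension is known.

*Theorem 3 ([6]–[8]; see also [20]):* Let $m\ge2$ and $N\ge4m$. There is a dictionary with $d\le Cm\log(N/m)$ for which (P₁) uniquely recovers every vector with at most $m$ nonzero entries. Every dictionary with this property has $d\ge cm\log(N/m)$.

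Here is what the packing proof of the lower bound yields for random signs. From now on, $D$ is the real dimension of $\mathbb F^d$, so $D=d$ or $D=2d$.

*Proposition 4:* If $m\ge2$ and $m\log(N/m)>3D\log(1+2m)$, then $p(\Lambda)\le1/2$ for some $\Lambda$ of size $m$.

*Proof:* Put $k=\lfloor m/2\rfloor\ge m/3$. Sums of $k$ atoms lie in the ball of radius $k$. By comparing volumes, this ball contains at most $(1+4k)^D<\binom Nk$ points at mutual distances greater than $1/2$. Hence two different $k$-sets $A$ and $A'$ have sums within distance $1/2$.

Choose $\Lambda\supset A\cup A'$ of size $m$. If (1) holds, pair its dual vector with the difference of the two sums to get

$$\Big|\sum\nolimits_{A}\sigma_\lambda-\sum\nolimits_{A'}\sigma_\lambda\Big|\le\tfrac12 .$$

Condition on all signs but one from $A\setminus A'$. That sign must lie in a given disc of radius $1/2$, which has probability at most $1/2$. ■

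## III. A Lower Bound for Every Dictionary

The main result replaces the factor $\log(1+2m)$ by a function of $d/m$ alone.

*Theorem 5:* There is an absolute constant $C$ with the following property. Let $m\ge2$ and $R\ge2$, and suppose that

$$d\le Rm\qquad\text{and}\qquad\log(N/m)\ge CR\log^3R .$$

Then every dictionary of $N$ atoms in $\mathbb F^d$ has a support $\Lambda$ of size $m$ with

$$p(\Lambda)\le\min\Big\{\tfrac12,\ \exp\big(-m\,\mathrm e^{-C\log^2R}\big)\Big\}.$$

The atoms need not have unit norm, so the result also covers ℓ₁ minimization with fixed positive weights.

The idea is as follows. We choose a distribution on the atoms whose second-moment matrix cannot shrink much under an inexpensive reweighting. We then draw a support from this distribution and divide it into blocks.

An accurate observation of the first block's sum forces the certificate to be close to one on most atoms that could have produced that sum. By the choice of distribution, these atoms constrain the certificate in nearly all directions. The next block therefore needs to be observed only in the few directions that remain. After several rounds, an almost uninformative observation must predict a signed sum, and this is impossible.

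Noisy observation of this kind is familiar from stochastic localization [13], [14]. The weights in Lemma 7 are of the type used in robust scatter estimation [16], and they play the role of Lewis' change of density [15].

We begin with some conventions. Multiplying $\Phi$ on the left by an invertible matrix does not affect recovery, so assume that $\Phi\Phi^*=(DN/d)\,I$. Then

$$\frac1N\sum\nolimits_\omega\|\varphi_\omega\|_2^2=D\qquad\text{and}\qquad\|h\|_2\le1\ \text{ for }h\in\mathcal B. \tag{2}$$

Identify $\mathbb F^d$ with $\mathbb R^D$, and write $u\cdot x=\operatorname{Re}\langle u,x\rangle$. Matrices in this section are real and $D\times D$. Multiplication by a sign $\sigma$ is an orthogonal map $U_\sigma$ that preserves $\mathcal B$. Put $A^\sigma=U_\sigma AU_\sigma^T$.

For $A\succeq0$ and $B\succ0$, define

$$F(A,B)=\log\det(A+B)-\log\det B=\int_0^1\operatorname{tr}\big[A(B+tA)^{-1}\big]\,dt .$$

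This function increases with $A$ and decreases with $B$. It is unchanged when both arguments are scaled or rotated together. Since $F(A_1+A_2,B)=F(A_1,B)+F(A_2,B+A_1)$, we have

$$F\Big(\sum A_k,\sum B_k\Big)\le\sum F(A_k,B_k). \tag{3}$$

Finally, fix $0<\varepsilon\le1/\mathrm e$. For a probability distribution $\nu$ on $\Omega$, set

$$M(\nu)=\varepsilon I+\sum\nolimits_\omega\nu_\omega\varphi_\omega\varphi_\omega^T .$$

The symbol $\mathrm{KL}$ denotes relative entropy. The proof of the theorem uses three lemmas.

*Lemma 6:* For each $\kappa>0$ there is a distribution $\pi$ on $\Omega$ such that, with $M=M(\pi)$,

1. $\log\det(M/\varepsilon)\le D\log(2/\varepsilon)$;
2. $\max_\omega\pi_\omega\le N^{-1}\exp\big((D/\kappa)\log(2\mathrm e/\varepsilon)\big)$;
3. $F(tM,M(\nu))\le2tD+6\kappa\,\mathrm{KL}(\nu\|\pi)$ for every distribution $\nu$ and every $0<t\le1$.

*Proof:* Let $\pi^0$ be uniform, and let $\pi$ minimize

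$$\Psi(\nu)=\log\det(M(\nu)/\varepsilon)+\kappa\,\mathrm{KL}(\nu\|\pi^0).$$

Both terms are nonnegative. By (2) and the arithmetic–geometric mean inequality, $\Psi(\pi)\le\Psi(\pi^0)\le D\log(2/\varepsilon)$. This proves the first claim.

The entropy has infinite slope at the boundary of the simplex, so $\pi$ has full support. Stationarity gives a number $a$ such that

$$\log(N\pi_\omega)=a-\kappa^{-1}\varphi_\omega^TM^{-1}\varphi_\omega . \tag{4}$$

Averaging against $\pi$ shows that $a\le\mathrm{KL}(\pi\|\pi^0)+D/\kappa$. The second claim follows.

Equation (4) also gives

$$\mathrm{KL}(\nu\|\pi^0)-\mathrm{KL}(\pi\|\pi^0)=\mathrm{KL}(\nu\|\pi)-\kappa^{-1}\operatorname{tr}\big[M^{-1}(M(\nu)-M)\big].$$

Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $M^{-1}M(\nu)$. The inequality $\Psi(\nu)\ge\Psi(\pi)$ now reads

$$\sum\nolimits_l(\mu_l-1-\log\mu_l)\le\kappa\,\mathrm{KL}(\nu\|\pi),$$

and each summand is nonnegative. On the other hand, $F(tM,M(\nu))=\sum_l\log(1+t/\mu_l)$. A term with $\mu_l\ge1/2$ is at most $2t$. For $0<\mu\le1/2$,

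$$\log(1+1/\mu)\le6(\mu-1-\log\mu),$$

because the right side minus the left is decreasing there and positive at $1/2$. This proves the third claim. ■

The next lemma constructs Gaussian noise that barely affects vectors with small average correlation against $\nu$.

*Lemma 7:* For each distribution $\nu$ there are a matrix $Q\succ0$ and a distribution $\nu'$ such that

$$M(\nu')\preceq2Q\qquad\text{and}\qquad\mathrm{KL}(\nu'\|\pi)\le2\,\mathrm{KL}(\nu\|\pi)+2 .$$

Moreover, if $G\sim N(0,Q)$, there is a random variable $Y$ with $\mathbb EY\le5\sqrt{\varepsilon D}$ such that

$$w\cdot G\le\sqrt{2D\log(1/\varepsilon)}\,\sum\nolimits_\omega\nu_\omega|w\cdot\varphi_\omega|+Y \tag{5}$$

simultaneously for all $w\in2\mathcal B$.

*Proof:* Let $P\succ0$ minimize the continuous, coercive function

$$2D\sum\nolimits_\omega\nu_\omega\log\Big(1+\frac{\varphi_\omega^TP\varphi_\omega}{2D}\Big)+\varepsilon\operatorname{tr}P-\log\det P .$$

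A minimizer can be selected as a Borel function of $\nu$. Put $Q=P^{-1}$, $\ell_\omega=\varphi_\omega^TP\varphi_\omega$, and $s_\omega=(1+\ell_\omega/(2D))^{-1}$. Stationarity gives

$$Q=\varepsilon I+\sum\nolimits_\omega\nu_\omega s_\omega\varphi_\omega\varphi_\omega^T .$$

Multiply by $P$ and take the trace to obtain $\sum\nu_\omega s_\omega\ell_\omega\le D$. Since $s_\omega\ell_\omega=2D(1-s_\omega)$, it follows that $\sum\nu_\omega s_\omega\ge1/2$.

Let $\nu'_\omega$ be proportional to $\nu_\omega s_\omega$. Then $M(\nu')\preceq2Q$ and $\nu'\le2\nu$. The distribution $\nu$ is the midpoint of $\nu'$ and $\nu''=2\nu-\nu'$, so

$$\mathrm{KL}(\nu\|\pi)\ge\tfrac12\mathrm{KL}(\nu'\|\pi)+\tfrac12\mathrm{KL}(\nu''\|\pi)-\log2 .$$

This gives the entropy bound.

Set $z=PG$. The variable $\gamma_\omega=s_\omega\,\varphi_\omega\cdot z$ is a centered Gaussian with variance $s_\omega^2\ell_\omega\le2D$, and

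$$w\cdot G=w\cdot Qz=\varepsilon\,w\cdot z+\sum\nolimits_\omega\nu_\omega(w\cdot\varphi_\omega)\,\gamma_\omega .$$

Therefore (5) holds with

$$Y=2\varepsilon\|z\|_2+2\sum\nolimits_\omega\nu_\omega\Big(|\gamma_\omega|-\sqrt{2D\log(1/\varepsilon)}\Big)_+ .$$

Since $P\preceq I/\varepsilon$, the first term has mean at most $2\sqrt{\varepsilon D}$. A standard normal variable $g$ satisfies $\mathbb E(|g|-a)_+\le\mathrm e^{-a^2/2}$ for $a\ge1$. Thus the second term has mean at most $2\sqrt{2\varepsilon D}$. ■

In the complex case, a certificate that is nearly tight on an atom is well controlled only in the radial direction. We compensate by using several signs together.

Call four complex signs a *quartet* if they lie within $1/10$ of $1,\mathrm i,-1,-\mathrm i$, respectively. A real quartet is $(1,1,-1,-1)$. The average of a quartet has modulus at most $1/10$. Every sign is a real combination of the first two members of a quartet, with coefficients whose squares sum to at most two. By the Cauchy–Schwarz inequality,

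$$A^\sigma\preceq2\sum\nolimits_{k\in q}A^{\sigma_k} \tag{6}$$

for every sign $\sigma$, every $A\succeq0$, and every quartet $(\sigma_k)_{k\in q}$. A list of $m$ signs is *balanced* if it contains at least $m/50$ disjoint quartets.

*Lemma 8:* There are absolute constants $R_0$ and $C_0$ with the following property. Let $R\ge R_0$ and $\eta=\exp(-5\log^2R)$. Suppose that $D\le Rm$ and $m\ge\eta^{-2}$. Then there is a distribution $\pi$ with

$$\max\nolimits_\omega\pi_\omega\le N^{-1}\exp(C_0R\log^3R) \tag{7}$$

such that, for every balanced list $\sigma_1,\dots,\sigma_m$ and independent indices $\omega_1,\dots,\omega_m\sim\pi$,

$$\mathbb E\,\Big\|\sum\nolimits_k\sigma_k\varphi_{\omega_k}\Big\|_\Phi\le(1-\eta)\,m .$$

*Proof:* Throughout, $R_0$ is taken sufficiently large. Set

$$J=\lceil\log R\rceil,\qquad n=\Big\lfloor\frac m{50J}\Big\rfloor,\qquad r=\frac{Rm}n,$$

$$\varepsilon=\eta^2,\qquad\kappa=\frac n{1000},\qquad\tau^2=\frac{200\,r}n .$$

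Then $1\le r\le200R\log R$, $D\le rn$, and $\tau\sqrt D\le15r$. Take $\pi$ and $M$ from Lemma 6. Its second claim gives (7).

Suppose that the conclusion fails for some balanced list. Let $u\in\mathcal B$ be a norming vector for $\sum_k\sigma_k\varphi_{\omega_k}$, chosen as a function of the indices. The numbers $1-u\cdot\sigma_k\varphi_{\omega_k}$ are nonnegative, and their sum has mean at most $\eta m$.

Select $J$ disjoint blocks $K_1,\dots,K_J$ of positions, each consisting of $n$ quartets. The block averages

$$x_j=\frac1{4n}\sum\nolimits_{k\in K_j}\sigma_k\varphi_{\omega_k}$$

satisfy

$$\mathbb E[1-u\cdot x_j]\le\frac{\eta m}{4n}\le r\eta . \tag{8}$$

*The observations.* We define $y_j=x_j+\tau G_j$ recursively. The first noise vector is $G_1\sim N(0,\varepsilon I)$, independent of the indices. After observing $y_j$, choose one quartet $q_j$ of $K_j$ uniformly, independently of the indices and of all earlier choices.

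Let $\mathcal F_j$ be generated by $y_1,q_1,\dots,y_j,q_j$. For $k\in K_j$, let $\nu_k$ be the conditional law of $\omega_k$ given $\mathcal F_j$. This law does not depend on $q_j$. Apply Lemma 7 to $\nu_k$ to obtain $Q_k$ and $\nu_k'$, and put

$$G_{j+1}=\sum\nolimits_{k\in q_j}\sigma_k\,G^{(k)} .$$

Here $G^{(k)}\sim N(0,Q_k)$ is generated from a fresh standard Gaussian vector. The indices in $K_{j+1}$ are independent of $\mathcal F_j$.

Write $\hat x_j=\mathbb E[x_j\mid\mathcal F_j]$. We track two quantities:

$$I_j=\frac1{4n}\sum_{k\in K_j}\mathbb E\,\mathrm{KL}(\nu_k\|\pi),$$

$$\delta_j=\mathbb E[1-u\cdot\hat x_j]=\frac1{4n}\sum_{k\in K_j}\mathbb E\sum_\omega\nu_k(\omega)\,(1-u\cdot\sigma_k\varphi_\omega).$$

*The information decreases.* The indices in a block are independent. Hence the sum of their mutual informations with $\mathcal F_j$ is at most the mutual information of the whole block with $\mathcal F_j$. The Gaussian maximum-entropy bound [17] then gives

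$$4nI_j\le\tfrac12\,\mathbb E\,F\big(\operatorname{Cov}x_j,\ \tau^2\operatorname{Cov}(G_j\mid\mathcal F_{j-1})\big), \tag{9}$$

where $\mathcal F_0$ is trivial. By (6), every quartet $q$ satisfies

$$\operatorname{Cov}x_j\preceq\frac1{(4n)^2}\sum_{k\in K_j}M^{\sigma_k}\preceq\frac1{2n}\sum_{k\in q}M^{\sigma_k}.$$

For $j=1$, inequality (3) and the first claim of Lemma 6 give

$$4nI_1\le2\log\det(I+M/\varepsilon)\le2D\log(4/\varepsilon).$$

In particular, $I_1\le R^2$.

For the later blocks, take $q=q_j$ and $t=1/(n\tau^2)=1/(200r)$. Combining (3), (9), and Lemmas 6 and 7,

$$\begin{aligned}
4nI_{j+1}&\le\tfrac12\,\mathbb E\sum\nolimits_{k\in q_j}F\big(M/(2n),\ \tau^2Q_k\big)\\
&\le\tfrac12\,\mathbb E\sum\nolimits_{k\in q_j}F\big(tM,\ M(\nu_k')\big)\\
&\le4tD+24\kappa\,(I_j+1).
\end{aligned}$$

Thus $I_{j+1}\le0.011+0.006\,I_j$. Since $0.006<\mathrm e^{-5}$,

$$I_J\le0.012+\mathrm e^{-5(J-1)}R^2\le0.02 . \tag{10}$$

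*The certificate stays nearly tight.* Put $\hat u_j=\mathbb E[u\mid\mathcal F_j]$, which belongs to $\mathcal B$. Because $y_j$ is $\mathcal F_j$-measurable,

$$x_j-\hat x_j=-\tau\big(G_j-\mathbb E[G_j\mid\mathcal F_j]\big).$$

Together with (8), this yields

$$\delta_j\le r\eta+\tau\,\mathbb E\big[(\hat u_j-u)\cdot G_j\big]. \tag{11}$$

For $j=1$, the bound (2) gives $\delta_1\le r\eta+2\tau\sqrt{\varepsilon D}\le31r\eta$.

For the later blocks, set $w=\hat u_{j+1}-u\in2\mathcal B$. For every position $k$ and index $\omega$,

$$|w\cdot\sigma_k\varphi_\omega|\le(1-u\cdot\sigma_k\varphi_\omega)+(1-\hat u_{j+1}\cdot\sigma_k\varphi_\omega).$$

The two terms on the right have the same expectation against any $\mathcal F_j$-measurable weights. Moreover, $q_j$ is independent of $u$ and of the laws $\nu_k$, $k\in K_j$. Therefore

$$\mathbb E\sum\nolimits_{k\in q_j}\sum\nolimits_\omega\nu_k(\omega)\,|w\cdot\sigma_k\varphi_\omega|\le8\delta_j .$$

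Apply (5) to $G^{(k)}$ and $\bar\sigma_kw$. This is legitimate although $w$ depends on the noise, because (5) holds simultaneously on $2\mathcal B$. From (11),

$$\begin{aligned}
\delta_{j+1}&\le r\eta+8\tau\sqrt{2D\log(1/\varepsilon)}\;\delta_j+20\tau\sqrt{\varepsilon D}\\
&\le301r\eta+170r\sqrt{\log(1/\varepsilon)}\;\delta_j\\
&\le R^2(\eta+\delta_j).
\end{aligned}$$

It follows that

$$\delta_J\le2\eta R^{2J}\le2\exp(-3\log^2R+2\log R)<\tfrac12 . \tag{12}$$

*The contradiction.* If every law $\nu_k$, $k\in K_J$, were equal to $\pi$, then $\hat x_J$ would be the mean atom multiplied by the average sign of the block. Its norm would be at most $1/10$. In general, Pinsker's inequality and (10) give

$$\mathbb E\|\hat x_J\|_\Phi\le\frac1{10}+\frac1{4n}\sum_{k\in K_J}\mathbb E\|\nu_k-\pi\|_1\le\frac1{10}+\sqrt{2I_J}\le0.3 .$$

Hence $\delta_J\ge0.7$, which contradicts (12). ■

*Proof of Theorem 5:* Replace $R$ by $\max\{2R,R_0\}$. This changes only the constant $C$, and it ensures that $D\le Rm$. Let $\eta=\exp(-5\log^2R)$. It is enough to find a support with

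$$p(\Lambda)\le\min\{\tfrac12,\ \exp(-m\eta^2/64)\}.$$

Suppose first that $m<32\eta^{-2}$. The minimum then equals $1/2$, and $\log(1+2m)\le11\log^2R$. Proposition 4 applies when $C$ is large.

Now suppose that $m\ge32\eta^{-2}$. Draw the indices as in Lemma 8, and draw random signs independently of them. Each of the four arcs in the definition of a complex quartet has probability greater than $0.03$. By Chebyshev's inequality, the signs are balanced with probability at least $1/2$ over either field, provided that $R_0$ is large. The norm never exceeds $m$, so

$$\mathbb E\,\Big\|\sum\nolimits_k\sigma_k\varphi_{\omega_k}\Big\|_\Phi\le(1-\eta/2)\,m .$$

The expected number of positions that repeat an earlier index is at most $\tfrac12m^2\max\pi_\omega$. Replace these indices by unused ones, following a rule that ignores the signs. Each replacement changes the norm by at most two. When $C$ is large, (7) and the hypothesis on $N/m$ give $m\max\pi_\omega\le\eta/4$.

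Consequently, some fixed set $\Lambda$ of $m$ distinct indices satisfies

$$\mathbb E_\sigma\Big\|\sum\nolimits_{\lambda\in\Lambda}\sigma_\lambda\varphi_\lambda\Big\|_\Phi\le(1-\eta/4)\,m .$$

Changing one sign changes this norm by at most two. The bounded differences inequality [18] shows that it exceeds its mean by $a$ or more with probability at most $\exp(-a^2/(2m))$. Taking $a=\eta m/4$ gives $p(\Lambda)\le\exp(-m\eta^2/32)\le1/\mathrm e$. ■

We can now solve for the dimension.

*Corollary 9:* There are absolute constants $c$ and $L_0$ with the following property. If $m\ge2$, $N/m\ge L_0$, and $p(\Lambda)>1/2$ for every support of size $m$, then

$$d\ \ge\ c\,\frac{m\log(N/m)}{(\log\log(N/m))^3}.$$

*Proof:* Put $R=\max\{2,d/m\}$. Theorem 5 shows that $\log(N/m)<CR\log^3R$. For large $L_0$, this forces $R=d/m$. Either $R\ge\log(N/m)$ or $\log R\le\log\log(N/m)$, and the claim follows in both cases. ■

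*Remark 10:* Take the atoms to be one vertex from each antipodal pair of a centrally symmetric $d$-polytope with $2N$ vertices. Suppose that, for every $m$ pairs, more than half of the $2^m$ choices of one vertex per pair lie in a proper face. Then the bound of Corollary 9 holds, under the same restrictions on $m$ and $N/m$. The bound of Linial and Novik [7] has no iterated logarithm, but it requires every choice to span a face.

## IV. Weaker Notions of Recovery

Corollary 9 asks for a substantial fraction of the signs on every support. In the complex setting, an open set of signs on every support costs far less.

*Theorem 11:* For all $N>m\ge1$, there are a dictionary of $N$ atoms in $\mathbb C^{m+1}$ and a number $\theta=\theta(m,N)>0$ with the following property. The hypotheses of Theorem 2 hold on every support of size $m$ whenever all the signs lie within $\theta$ of $1$. In particular, $p(\Lambda)>0$ for every such support.

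*Proof:* Let $\Omega=\{1,\dots,N\}$ and $\alpha_l=3^{l-N}$. For a large number $T$, consider the matrix with rows

$$f_0(l)=1,\qquad f_k(l)=T^{kl}\exp\big(\mathrm i(-1)^{k+1}\alpha_l\big)\quad(1\le k\le m).$$

Fix $\Lambda=\{l_1<\dots<l_m\}$, and set $l_0=0$ and $l_{m+1}=N+1$. We claim that the columns in $\Lambda$ are independent and that some $f$ in the row space vanishes on $\Lambda$ and has positive real part elsewhere.

Positive rescalings of rows and columns do not affect the claim. Multiply row $k$ by $T^{-(l_1+\dots+l_k)}$, and then divide each column by its largest modulus. As $T\to\infty$, entry $(k,l)$ tends to the sign of $f_k(l)$ if $l_k\le l\le l_{k+1}$, and to zero otherwise.

Define recursively

$$a_0(l)=\alpha_0,\qquad a_k(l)=\alpha_l-\alpha_{l_k}-a_{k-1}(l_k).$$

Since $\alpha_{l+1}=3\alpha_l$, induction gives $0<a_k(l)\le\alpha_l\le1$ for $l_k<l\le N$. On its support, limiting row $k$ is a constant multiple of

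$$g_k(l)=\exp\big(\mathrm i(-1)^k(\pi/2-a_k(l))\big).$$

Extend $g_k$ by zero outside that support. The identity $a_k(l_k)=-a_{k-1}(l_k)$ gives $g_{k-1}(l_k)+g_k(l_k)=0$. For $l_k<l<l_{k+1}$, we have $\operatorname{Re}g_k(l)=\sin a_k(l)>0$. Thus $\sum_kg_k$ proves the claim about $f$ for the limiting matrix.

The first $m$ limiting rows, restricted to $\Lambda$, form an invertible triangular matrix. For large finite $T$, the columns in $\Lambda$ are therefore independent, and a small change of coefficients restores the zeros while preserving positivity. One value of $T$ serves for all supports.

For small $\zeta>0$, the row-space vector $1-\zeta f$ equals one on $\Lambda$ and has modulus less than one elsewhere. This gives the certificate for the signs $(1,\dots,1)$. Because the columns in $\Lambda$ are independent, strict certificates persist under small changes of the signs and under column rescalings close to one.

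Finally, multiply rows $1,\dots,m$ by a small positive number, which preserves the row space. The column norms are then close to one, so we may normalize them. The matrix has rank $m+1$ because $f$ is nonzero and vanishes on $m$ independent columns. ■

*Remark 12:* In Corollary 9, "every support" cannot be replaced by "most supports" either. Take the Fourier rows with frequencies $|k|\le f_c$, where $f_c\ge128$, on an $N$-point grid of the circle $\mathbb R/\mathbb Z$. Candès and Fernandez-Granda [12] show that all complex signs are recovered on any support whose points are at least $2/f_c$ apart. A random support of size $m$ violates this separation with probability $O(m^2/f_c)$. Hence $d=O(m^2)$ gives $p(\Lambda)=1$ on 99 percent of the supports, however large $N$ is.
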